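# Nonparametric Network Autoregression with Unrestricted Latent Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the network and momentum functions of a nonparametric network autoregression can be recovered when every node has its own unobserved effect in every period. The effects may depend on one another and on the network in any way, but are independent of the i.i.d. errors. With Gaussian errors and a weight matrix for which $I_N,W,W^2$ are linearly independent, three waves of data identify two Lipschitz functions if and only if at least one is nonlinear. Our main result concerns estimation from three waves on a single network of $N$ nodes. We assume bounded degrees, a positive share of nodes starting intransitive triads, latent effects bounded in mean square, and a smooth positive error density. If both functions have Hölder smoothness $\mu\ge1$, and one has a localized Fourier tail bounded below by some power, as at a kink or spline knot, a two-step estimator attains the rate $N^{-\mu/(2\mu+1)}$ on a compact interval containing that feature. Under Gaussian errors this rate is optimal even without latent effects. The tail condition cannot simply be dropped: with a cosine momentum function, no three-wave estimator converges uniformly at a polynomial rate.

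**Keywords:** *Network autoregression, Latent homophily, Incidental parameters, Control function.*

**JEL Classification:** C14, C23, C31

## 1 Introduction

Linked units behave alike either because they influence each other or because they share unobserved causes. The network autoregression (NAR) of Zhu et al. (2017) measures influence by regressing an outcome on its own lag and on the lagged outcomes of neighbors. Yang, Song and Yu, hereafter YSY, replace the two slopes by an unknown network function $f_1$ and an unknown momentum function $f_2$. Their sieve estimator attains the rate of Stone (1982). Their model has no unobserved heterogeneity, and they leave time-invariant fixed effects for future work.

Their study of Sina Weibo shows what is at stake. Users choose whom to follow, common interests change from week to week, and only two covariates are available, so an estimated network effect could reflect homophily. The same study finds a strongly nonlinear momentum function with a threshold-like shape. We ask whether such nonlinearity can replace assumptions on the unobserved heterogeneity. We add to the model a latent effect $\alpha_{it}$ for every node and period, so that there are as many nuisance parameters as observations.

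The difficulty of separating influence from common causes is well documented (Manski, 1993; Shalizi and Thomas, 2011). Existing remedies restrict the latent effects or need more data. The effects may be constant over time (Su and Lu, 2013; Ver Steeg and Galstyan, 2013), recoverable from the links (Auerbach, 2022; McFowland and Shalizi, 2023), or proxied by negative controls (Egami and Tchetgen Tchetgen, 2024). Clark (2026) gives sensitivity bounds. Vallarino (2026) studies nonlinear dynamics on an unknown network with serially independent shocks. We know of no published nonparametric rate for network effects when latent effects are unrestricted across both nodes and periods.

We obtain three results.

1. With Gaussian errors and Lipschitz functions, we find the identified set exactly. If $I_N,W,W^2$ are linearly independent, three waves identify $(f_1,f_2)$ unless both are linear. Two waves never suffice.
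2. Our main result needs only a smooth positive error density. Suppose that degrees are bounded, a positive share of nodes start intransitive triads, and the latent effects are bounded in mean square. If both functions are Hölder smooth and one has a localized Fourier tail bounded below by some power, both can be estimated at Stone's rate from three waves. With undersmoothing and fourth moments, the estimator yields pointwise confidence intervals.
3. With Gaussian errors, this rate is optimal. When the momentum function is a cosine, as in one of YSY's simulation designs, no polynomial rate is uniformly attainable from three waves.

The main result rests on a simple observation. Noise makes the conditional mean of a latent effect an infinitely smooth function of the outcomes. Ordinary regression therefore recovers $f_\ell$ plus a smooth bias. The fine-scale features of $f_1$ or $f_2$ move the next period's outcomes in a way that no latent effect can imitate, and this movement reveals the bias one period later.

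Several ingredients have precedents. That noise smooths confounding underlies Lee (2008), Card et al. (2015) and Eckles et al. (2020), where the treatment rule is known. Identification through nonlinearity appears in Brock and Durlauf (2001), Schennach and Hu (2013) and Escanciano et al. (2016), and under Gaussian confounding in Li et al. (2024). The condition on $I_N,W,W^2$ and the use of intransitive triads come from Bramoullé et al. (2009). Our second step is a control function regression (Newey et al., 1999) with no exclusion restriction. The main technical contribution is a stability inequality, Lemma 3, which shows that removing the bias costs less than nonparametric estimation itself.

Section 2 presents the model, its identified set and the estimator. Section 3 gives the asymptotic theory, Section 4 the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

*Notation.* $C$ and $c$ denote positive constants that do not depend on $N$. The norm $\|\cdot\|_{C^m}$ is the largest supremum of the derivatives of orders $0,\dots,m$, and $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant. For $u\in L^2(\mathbb R)$, let $\|u\|_{>L}^2=\int_{|\omega|>L}\big|\int e^{i\omega x}u(x)dx\big|^2d\omega$.

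## 2 Model and estimation procedure

### 2.1 Model and identification

Let $W=(w_{ij})$ be the row-normalized adjacency matrix of a directed network without self-links, in which every node follows at least one other. For a pair $g=(g_1,g_2)$, define $\mathbb F_g(y)_i=\sum_jw_{ij}g_1(y_j)+g_2(y_i)$. The outcomes $\mathbb Y_t=(Y_{1t},\dots,Y_{Nt})^\top$ obey

$$\mathbb Y_0=\alpha_0+\mathcal E_0,\qquad \mathbb Y_t=\mathbb F_f(\mathbb Y_{t-1})+\alpha_t+\mathcal E_t,\quad t=1,\dots,T,\tag{1}$$

where $f=(f_1,f_2)$, $\alpha_t=(\alpha_{it})$ and $\mathcal E_t=(\epsilon_{it})$. We treat $W$ as fixed. If links are formed on the basis of $\alpha$, everything is conditional on $W$.

**Assumption 1.** *The errors $\epsilon_{it}$ are i.i.d., independent of $(\alpha_0,\dots,\alpha_T)$, with mean zero and finite fourth moment. Their density $\phi$ is positive and has bounded derivatives of every order.*

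**Assumption 1′.** *Assumption 1 holds with $N(0,\sigma^2)$ errors, where $\sigma>0$ is unknown.*

**Assumption 2.** *For $\ell=1,2$, $f_\ell(0)=0$ and $f_\ell$ has Lipschitz constant at most $\kappa$.*

Neither contraction nor stationarity is required. The array $\alpha$ absorbs covariates, individual and time effects, factors and time-varying homophily. If the process began before period 0, then $\alpha_0$ also absorbs $\mathbb F_f(\mathbb Y_{-1})$. The substantive restriction is that the latent effects do not respond to the errors.

Call a Lipschitz pair $g$ with $g(0)=0$ *equivalent* to $f$ if, with some law of $\alpha$ and some $\sigma>0$, it generates the same law of $(\mathbb Y_0,\dots,\mathbb Y_T)$.

**Theorem 1.** *Let Assumptions 1′ and 2 hold, with any true law of $\alpha$.*

*(i) If $T=1$, the equivalent pairs are exactly $g_\ell(y)=f_\ell(y)-\delta_\ell y$ with $(\delta_1,\delta_2)\in\mathbb R^2$.*

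*(ii) If $T\ge2$, they are exactly the pairs in (i) for which $(\delta_1W+\delta_2I_N)\mathbb F_f$ is a linear map.*

*(iii) Let $T\ge2$, and let $I_N,W,W^2$ be linearly independent. Then $f$ is identified if $f_1$ or $f_2$ is nonlinear. Otherwise every linear pair is equivalent to $f$.*

In the linear NAR, therefore, the data carry no information on the network coefficient. A nonlinear momentum function identifies it even when $f_1$ itself is linear.

### 2.2 Two-step estimation

From now on $T=2$. For a node $i$, let $S_1$ consist of $i$ and the nodes it follows. Let $S_0$ consist of $S_1$ and the nodes followed by members of $S_1$. Call $i$ a *root* if $S_0\neq S_1$, that is, if $i$ starts an intransitive triad.

**Assumption 3.** *All in-degrees and out-degrees are at most $d$, and at least $c_WN$ nodes are roots, where $c_W>0$.*

Up to relabeling, the matrix $(w_{jk})_{j\in S_1,k\in S_0}$ takes finitely many values, and each set $S_0$ meets boundedly many others. Greedy selection thus gives $2n\asymp N$ roots with the same matrix and disjoint sets $S_0$. We give these neighborhoods common labels: node 1 is the root, node 2 is followed by the root, and node 3 lies in $S_0\setminus S_1$.

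For $q=1,\dots,2n$, let $X^q\in\mathbb R^{S_0}$ collect the wave-0 outcomes, $Y^q\in\mathbb R^{S_1}$ the wave-1 outcomes, and $Z^q$ the root's wave-2 outcome. Define

$$F_g(x)_j=\sum_{k\in S_0}w_{jk}g_1(x_k)+g_2(x_j),\qquad H_g(y)=\sum_{j\in S_1}w_{1j}g_1(y_j)+g_2(y_1).$$

Then $Y^q=F_f(X^q)+V^q$ and $Z^q=H_f(Y^q)+U^q$, where $V^q$ and $U^q$ are sums of latent effects and errors. Given $\alpha$, the triples $(X^q,Y^q,Z^q)$ are independent. Fix a compact interval $I$ containing 0, and let $\mathcal D=I^{S_0}\times I^{S_1}$.

*Step 1.* Put $(\xi_{1q},\upsilon_{1q})=(X^q_2,Y^q_1/w_{12})$ and $(\xi_{2q},\upsilon_{2q})=(X^q_1,Y^q_1)$. Ignoring the latent effects, compute

$$\widetilde f_\ell(x)=\frac{\sum_{q\le n}K_h(x-\xi_{\ell q})\upsilon_{\ell q}}{\sum_{q\le n}K_h(x-\xi_{\ell q})},\qquad K_h=h^{-1}K(\cdot/h).$$

The kernel $K$ is smooth and compactly supported, integrates to one, and has vanishing moments of orders $1,\dots,\lceil\mu\rceil+1$. Here $\mu$ is the smoothness in Assumption 5 below.

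*Step 2.* Fix an integer $m$. Let $(\widehat s,\widehat b)$ minimize, to within $1/n$,

$$\frac1n\sum_{q>n}\mathbf 1_{\mathcal D}(X^q,Y^q)\Big[Z^q-H_{\widetilde f-g}(Y^q)-s\big(X^q,\,Y^q-F_{\widetilde f}(X^q)\big)\Big]^2.\tag{2}$$

The minimum is over functions $s$ on $\mathbb R^{S_0}\times\mathbb R^{S_1}$ and pairs $g$ on $I$ with $g(0)=0$, all of $C^m$ norm at most $\log N$. The estimator is

$$\widehat f_\ell=\widetilde f_\ell-\widetilde f_\ell(0)-\widehat b_\ell .$$

Every variable that enters $H$ also enters the control function $s$. Only the smoothness of $s$ separates the two terms.

## 3 Asymptotic properties

We let $N\to\infty$, with the network and the law of $\alpha$ free to change with $N$.

**Assumption 4.** *$N^{-1}\sum_{i=1}^N\sum_{t=0}^2\mathbb E\alpha_{it}^2\le B$.*

**Assumption 5.** *For some $\mu\ge1$, both functions have Hölder norm of order $\mu$ at most $\kappa$ on a fixed neighborhood of $I$.*

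**Assumption 6.** *There are $c_0>0$, $\beta\in(0,\infty)$ and a $C^\infty$ function $\chi$ with support in the interior of $I$ such that*

$$\|\chi f_1\|_{>L}+\|\chi f_2\|_{>L}\ge c_0L^{-\beta}\quad\text{for all }L\ge1.$$

Assumption 6 is a weak form of the self-similarity conditions used for adaptive confidence bands (Giné and Nickl, 2010). The exponent $\beta$ need not match $\mu$, and one of the two functions may be linear or zero. Suppose that either function is piecewise smooth, and that its $k$th derivative is the first to jump at some interior point of $I$. Integration by parts then verifies the assumption with $\beta=k+1/2$. This covers threshold autoregressions with a kink, splines with a knot, and YSY's simulation designs 5–8.

Define

$$\widehat v_\ell^2(x)=\frac{\sum_{q\le n}K_h(x-\xi_{\ell q})^2\{\upsilon_{\ell q}-\widetilde f_\ell(x)\}^2}{\{\sum_{q\le n}K_h(x-\xi_{\ell q})\}^2}.$$

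**Theorem 2.** *Let Assumptions 1–6 hold. Let $h\asymp n^{-\tau}$ with $1/(2\mu+1)\le\tau<1/2$, and fix $\eta\in(0,\tau/2)$. There is $m_0=m_0(\beta,d,\mu,\tau,\eta)$ such that the following hold for every fixed $m\ge m_0$ and $\ell=1,2$.*

*(i) If $\tau=1/(2\mu+1)$, then $\|\widehat f_\ell-f_\ell\|_{L^2(I)}=O_p(N^{-\mu/(2\mu+1)})$.*

*(ii) For Lipschitz $\psi$ with $\int_I\psi=0$, we have $\int_I\psi(\widehat f_\ell-f_\ell)=O_p(N^{-1/2+\eta})$.*

*(iii) If $\tau>1/(2\mu+1)$ and Assumption 4 also holds for fourth powers, then for $y\in I\setminus\{0\}$,*

$$\frac{\widehat f_\ell(y)-f_\ell(y)}{\{\widehat v_\ell^2(y)+\widehat v_\ell^2(0)\}^{1/2}}\xrightarrow{d}N(0,1).$$

*The bounds are uniform over all networks, functions and laws of $\alpha$ that satisfy the assumptions with given $\phi$, $\chi$ and constants.*

Result (i) is the rate that YSY obtain for fixed $T$ without latent effects. Result (ii) covers average slopes. In particular, if $f_1(y)=\rho y$, as in the specification favored by the Weibo data, then $\rho$ is estimable at the rate $N^{-1/2+\eta}$ for any $\eta>0$. Result (iii) shows that the second step does not affect the first-order standard errors.

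**Remark 1.** *The proof uses Assumption 3 only to find $2n\asymp N$ disjoint copies of one neighborhood. The rest of the network may be dense or contain hubs.*

## 4 Lower bounds

We now show that the rate in Theorem 2(i) cannot be improved, and that nonlinearity alone does not deliver it.

**Theorem 3.** *Let Assumptions 1′ and 3 hold with $T=2$.*

*(i) Let $\mathcal F$ be the set of pairs satisfying Assumptions 2, 5 and 6 with given $\chi$ and constants. Suppose that it contains a pair whose Lipschitz constants and Hölder norms are strictly below $\kappa$. Even if $\alpha=0$ and $\sigma$ are known, there is $c>0$ such that, for $\ell=1,2$,*

$$\liminf_{N\to\infty}\ \inf_{\widehat f_\ell}\ \sup_{f\in\mathcal F}\ P\big(\|\widehat f_\ell-f_\ell\|_{L^2(I)}\ge cN^{-\mu/(2\mu+1)}\big)>0.$$

*(ii) Let $f_2$ be a known trigonometric polynomial with $f_2(0)=0$, and let $B>0$. There is $C_0$ such that the following holds with $\rho_N=\exp(-C_0\sqrt{\log N})$. For large $N$, the models $f_1=0$ and $f_1(y)=\rho_Ny$, each with a suitable law of $\alpha$ satisfying Assumption 4, generate data distributions whose total variation distance is $O(1/N)$.*

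Part (ii) applies to $f_2(y)=\cos(0.4y)-1$, the normalized momentum function of YSY's third design. There the network coefficient is identified by Theorem 1, yet every estimator has worst-case error of order at least $\rho_N$. This exceeds every negative power of $N$. Under unrestricted confounding, a very smooth momentum function makes the network effect harder to learn.

## 5 Conclusion

In the nonparametric NAR model, a finite degree of roughness in either response function allows one latent effect per observation at no cost in the rate of convergence. The result relies on additivity, on response functions that are stable over time, and on smooth errors independent of the latent effects.

Several issues remain open. We have not treated growing $T$, networks that are dense throughout, or a data-driven choice of $h$ and $m$. The estimator discards a constant share of the observations and $m_0$ can be large. We have not examined its finite-sample performance.

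## References

Auerbach, E. (2022), 'Identification and estimation of a partially linear regression model using network data', *Econometrica* **90**, 347–365.

Bramoullé, Y., Djebbari, H. and Fortin, B. (2009), 'Identification of peer effects through social networks', *Journal of Econometrics* **150**, 41–55.

Brock, W. A. and Durlauf, S. N. (2001), 'Discrete choice with social interactions', *Review of Economic Studies* **68**, 235–260.

Card, D., Lee, D. S., Pei, Z. and Weber, A. (2015), 'Inference on causal effects in a generalized regression kink design', *Econometrica* **83**, 2453–2483.

Clark, D. A. (2026), 'Sensitivity bounds and conservative inference for contagion under latent homophily', arXiv:2606.18197.

Eckles, D., Ignatiadis, N., Wager, S. and Wu, H. (2020), 'Noise-induced randomization in regression discontinuity designs', arXiv:2004.09458.

Egami, N. and Tchetgen Tchetgen, E. J. (2024), 'Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding', *Journal of the Royal Statistical Society B* **86**, 487–511.

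Escanciano, J. C., Jacho-Chávez, D. and Lewbel, A. (2016), 'Identification and estimation of semiparametric two-step models', *Quantitative Economics* **7**, 561–589.

Giné, E. and Nickl, R. (2010), 'Confidence bands in density estimation', *Annals of Statistics* **38**, 1122–1170.

Lee, D. S. (2008), 'Randomized experiments from non-random selection in U.S. House elections', *Journal of Econometrics* **142**, 675–697.

Li, C., Shen, X. and Pan, W. (2024), 'Nonlinear causal discovery with confounders', *Journal of the American Statistical Association* **119**, 1205–1214.

Manski, C. F. (1993), 'Identification of endogenous social effects: the reflection problem', *Review of Economic Studies* **60**, 531–542.

McFowland, E. and Shalizi, C. R. (2023), 'Estimating causal peer influence in homophilous social networks by inferring latent locations', *Journal of the American Statistical Association* **118**, 707–718.

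Newey, W. K., Powell, J. L. and Vella, F. (1999), 'Nonparametric estimation of triangular simultaneous equations models', *Econometrica* **67**, 565–603.

Schennach, S. M. and Hu, Y. (2013), 'Nonparametric identification and semiparametric estimation of classical measurement error models without side information', *Journal of the American Statistical Association* **108**, 177–186.

Shalizi, C. R. and Thomas, A. C. (2011), 'Homophily and contagion are generically confounded in observational social network studies', *Sociological Methods & Research* **40**, 211–239.

Stone, C. J. (1982), 'Optimal global rates of convergence for nonparametric regression', *Annals of Statistics* **10**, 1040–1053.

Su, L. and Lu, X. (2013), 'Nonparametric dynamic panel data models: kernel estimation and specification testing', *Journal of Econometrics* **176**, 112–133.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

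Vallarino, D. (2026), 'Identification and inference in nonlinear dynamic network models', arXiv:2604.04961.

Ver Steeg, G. and Galstyan, A. (2013), 'Statistical tests for contagion in observational social network studies', *Proceedings of AISTATS*.

Yang, Z., Song, X. and Yu, J., 'Nonparametric network vector autoregression', manuscript.

Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017), 'Network vector autoregression', *Annals of Statistics* **45**, 1096–1123.

# Appendix

## A Some Lemmas

**Lemma 1.** *Let $G$ be Lipschitz. Suppose that the characteristic functions of both $(X,R)$ and $(X,R+G(X))$ are bounded in modulus by $e^{-c\omega^2}$ at every $(\omega,\nu)$. Then $G$ is affine.*

*Proof.* By Fourier inversion, the complex measures $\mathbb E[e^{i\nu R};X\in dx]$ and $\mathbb E[e^{i\nu(R+G(X))};X\in dx]$ have densities $p_\nu$ and $q_\nu$ that extend to entire functions of order at most two. On the real line, $q_\nu=e^{i\nu G}p_\nu$. For small $\nu$, $\int p_\nu=\mathbb Ee^{i\nu R}\ne0$, so $h_\nu=q_\nu/p_\nu$ is meromorphic.

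Take small $\nu_1,\nu_2$ with irrational ratio. On a real interval where neither $p_{\nu_j}$ vanishes, $G$ is analytic and

$$h_{\nu_1}'/(\nu_1h_{\nu_1})=iG'=h_{\nu_2}'/(\nu_2h_{\nu_2}).$$

The two outer terms therefore agree on $\mathbb C$. Their residues lie in $\mathbb Z/\nu_1$ and $\mathbb Z/\nu_2$, so all residues vanish. Thus $p_{\nu_1}$ and $q_{\nu_1}$ have the same zeros with multiplicity. Hadamard's factorization theorem gives $h_{\nu_1}=e^Q$ for a polynomial $Q$. Hence $G$ is a polynomial, and a Lipschitz polynomial is affine. □

In Lemmas 2 and 3 and the proof of Theorem 2, we condition on $\alpha$. By Markov's inequality we may assume $\sum_{i,t}\alpha_{it}^2\le Cn$, and likewise for fourth powers in Theorem 2(iii).

Since $w_{11}=0$, we can write $\upsilon_{\ell q}=f_\ell(\xi_{\ell q})+R_{\ell q}$, where $R_{\ell q}$ is independent of $\xi_{\ell q}$ and $n^{-1}\sum_q\mathbb ER_{\ell q}^2\le C$. Put

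$$p_\ell(x)=\frac1n\sum_{q\le n}\phi(x-\mathbb E\xi_{\ell q}),\qquad b_\ell(x)=\frac{1}{np_\ell(x)}\sum_{q\le n}\mathbb E(R_{\ell q})\,\phi(x-\mathbb E\xi_{\ell q}),$$

and let $f^*=f+b$ and $\Delta=\widetilde f-f^*$. Let $P$ be the average of the laws of $(X^q,Y^q,Z^q)$ over $q>n$, and let $P_n$ be the corresponding empirical measure. Write $\Lambda(x,v)$ for the conditional mean of $U$ given $(X,V)=(x,v)$ under $P$.

**Lemma 2.** *Let Assumptions 1–5 hold, with $h$ as in Theorem 2.*

*(i) On each compact set, every derivative of $p_\ell$, $b_\ell$ and $\Lambda$ is bounded uniformly in $N$, and $p_\ell\ge c$. On $\mathcal D$, the $P$-density of $(X,Y)$ is at least $c$ and has $\|\cdot\|_{\rm Lip}\le C$, and $P[U^2\mid X,Y]\le C$.*

*(ii) For $x\in I$, both $\Delta_\ell(x)$ and $\|\Delta_\ell\|_{L^2(I)}$ are $O_p((nh)^{-1/2})$. Also $\sup_I|\Delta_\ell|=O_p(h^\mu+n^{-1/2}h^{-1})$.*

*(iii) $\sup\{|\int_I\psi\Delta_\ell|:\|\psi\|_{\rm Lip}\le1\}=O_p(n^{-1/2})$.*

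*Proof.* (i) The density of $(X^q,V^q)$ is a product of translates of $\phi$. For at least half of the indices in each subsample, all translations are bounded by a constant. The averaged densities are therefore bounded below on compact sets. The numerators of $b_\ell$, $\Lambda$ and $P[U^2\mid X,V]$ are averages of such translates or products, with coefficients whose mean absolute value is bounded. Their derivatives are thus bounded. Finally, $(x,y)\mapsto(x,y-F_f(x))$ is Lipschitz and preserves Lebesgue measure.

(ii) Drop $\ell$, and write $\widetilde f=\widehat a/\widehat p$ with numerator and denominator divided by $n$. With $a=f^*p$, we have $\mathbb E\widehat a=K_h*a$, $\mathbb E\widehat p=K_h*p$, and

$$\Delta=\{(\widehat a-a)-f^*(\widehat p-p)\}/\widehat p.\tag{3}$$

On $I$, the biases are $O(h^\mu)=O((nh)^{-1/2})$ and the variances are $O((nh)^{-1})$. The derivatives of $\widehat a$ and $\widehat p$ have variances $O((nh^3)^{-1})$. The inequality $\sup_I u^2\le C\|u\|_2(\|u\|_2+\|u'\|_2)$ gives the uniform bound for $\widehat a-a$ and $\widehat p-p$. In particular $\inf_I\widehat p\ge c$ with probability tending to one, and (3) proves the claims.

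(iii) Replacing the denominator in (3) by $p$ changes the integral by $O_p((nh)^{-1})=o_p(n^{-1/2})$. The functions $\psi/p$ and $\psi f^*/p$ have bounded Lipschitz norm, so it suffices to treat $\widehat a-a$ and $\widehat p-p$.

Let $\mathcal A$ be the primitive of $\widehat a-a$ that vanishes at the left end of $I$. Its variance is $O(1/n)$ uniformly on $I$. A primitive of $a$ has Hölder order $\mu+1$, so the mean of $\mathcal A$ is $O(h^{\mu+1})=O(n^{-1/2})$. Integration by parts bounds $|\int_I\psi(\widehat a-a)|$ by $|\mathcal A(\max I)|+\int_I|\mathcal A|=O_p(n^{-1/2})$. The same argument applies to $\widehat p-p$. □

We will use the following interpolation inequality. Let $\mathcal B\subset\mathcal B'$ be balls in $\mathbb R^k$ with radii comparable to $r$. For $0\le l\le m$,

$$\sup_{\mathcal B'}|\nabla^lu|\le C\Big(r^{-l-k/2}\|u\|_{L^2(\mathcal B)}+r^{m-l}\sup_{\mathcal B'}|\nabla^mu|\Big).\tag{4}$$

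It follows from Taylor's theorem, scaling, and the equivalence of norms on polynomials of degree below $m$.

Let $D=|S_0|+|S_1|$, $\Gamma=2\beta+D+3$ and $\mathcal V=\{(x,y-F_{f^*}(x)):(x,y)\in\mathcal D\}$.

**Lemma 3.** *Let Assumptions 1–6 hold and fix $m\ge\Gamma$. There are $C$ and $r_0>0$ with the following property. Let $s$ and $g=(g_1,g_2)$ have $C^m$ norms at most $M$, with $g(0)=0$, and put*

$$u^*(x,y)=s(x,y-F_{f^*}(x))-H_g(y).$$

*Then for $0<r\le r_0$,*

$$\varrho:=\max_\ell\|g_\ell\|_{C^1(I)}+\sup_{\operatorname{dist}(\cdot,\mathcal V)\le r}(|s|+|\nabla s|)\le C\big(r^{-\Gamma}\|u^*\|_{L^2(\mathcal D)}+Mr^{m-\Gamma}\big).$$

*Proof.* Let $\delta=\|u^*\|_{L^2(\mathcal D)}$, $A=\max_\ell\sup_I|g_\ell'|$ and $\Gamma_1=2\beta+D/2+2$. We first claim that

$$A\le\max\{Mr^{m-1},\,r^{-\Gamma_1}\delta\}.\tag{5}$$

Suppose that (5) fails. We will show that $f$ is then too smooth for Assumption 6.

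*Step 1: a point with a large slope.* Applying (4) to $g_\ell'$ on subintervals of length $r$ gives

$$\sup_I|g_\ell^{(l)}|\le CAr^{1-l},\qquad 1\le l\le m.\tag{6}$$

By the case $l=2$, there is a point $y^0\in I$, at distance at least $c_1r$ from the endpoints, such that $(\gamma_1,\gamma_2)=(g_1'(y^0),g_2'(y^0))$ has norm at least $A/2$. Below, $c_3$ is a constant chosen small relative to $c_1$, and $c_2$ is chosen small relative to $c_3$.

*Step 2: three equations.* Fix $x^0\in\operatorname{supp}\chi$ and let $\mathcal J=[x^0-c_2r,x^0+c_2r]$. Use the coordinates $(x,v)$ with $v=y-F_{f^*}(x)$, a change of variables that preserves Lebesgue measure. Consider the cube of half-width $c_2r$ centered at $(x^0\mathbf 1,\,y^0\mathbf 1-F_{f^*}(x^0\mathbf 1))$. On this cube $|y-y^0\mathbf 1|\le Cc_2r$, so the cube lies in $\mathcal V$.

For each $k\in\{1,2,3\}$, Fubini's theorem gives a segment across the cube, parallel to the $x_k$ axis, on which the restriction $u_k$ of $u^*$ satisfies

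$$\|u_k\|_{L^2(\mathcal J)}\le Cr^{(1-D)/2}\delta.$$

Write $x$ for $x_k$, and put $z(x)=f^*(x)-f^*(x^0)\in\mathbb R^2$. Along the segment,

$$y_j=y_j^{(k)}+w_{jk}z_1(x)+\mathbf 1_{j=k}z_2(x),$$

where $y^{(k)}$ is fixed and within $Cc_2r$ of $y^0\mathbf 1$. For $|z|\le c_3r$, define

$$\Phi_k(z)=H_g\big((y_j^{(k)}+w_{jk}z_1+\mathbf 1_{j=k}z_2)_j\big)-H_g(y^{(k)}).$$

Let $s_k$ be the restriction of $s$ to the segment, minus the constant $H_g(y^{(k)})$. Then

$$\Phi_k(z(x))=s_k(x)-u_k(x),\qquad x\in\mathcal J,\quad k=1,2,3.\tag{7}$$

*Step 3: inversion.* By (6), the Jacobian of $\Phi=(\Phi_1,\Phi_2,\Phi_3)^\top$ is within $Cc_3A$ of

$$\begin{pmatrix}1&0&(W^2)_{11}\\0&w_{12}&(W^2)_{12}\\0&0&(W^2)_{13}\end{pmatrix}\begin{pmatrix}0&\gamma_2\\ \gamma_2&\gamma_1\\ \gamma_1&0\end{pmatrix}.$$

The first factor is invertible, because $w_{12}>0$ and $(W^2)_{13}>0$. The Gram matrix of the second factor has eigenvalues $\gamma_1^2+\gamma_2^2\pm\gamma_1\gamma_2\ge A^2/8$. The product therefore has a left inverse $\mathsf L$ with $\|\mathsf L\|\le C/A$.

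The map $\Psi=\mathsf L\Phi$ satisfies $\Psi(0)=0$, $\|\nabla\Psi-I_2\|\le Cc_3$ and $|\nabla^l\Psi|\le Cr^{1-l}$. Multiply $\Psi(z)-z$ by a smooth cutoff that equals one for $|z|\le c_3r/2$ and vanishes for $|z|\ge c_3r$. For small $c_3$, the modified $\Psi$ satisfies $\|\nabla\Psi-I_2\|\le1/2$ on all of $\mathbb R^2$. It is thus a diffeomorphism whose inverse is 2-Lipschitz. By scaling, $|\nabla^l\Psi^{-1}|\le Cr^{1-l}$ for $1\le l\le m$. For small $c_2$ we have $|z(x)|\le c_3r/2$ on $\mathcal J$, so the modification does not affect (7).

Let $\bar s=\mathsf L(s_1,s_2,s_3)^\top$. By (7) and the failure of (5),

$$\|\Psi\circ z-\bar s\|_{L^2(\mathcal J)}\le Cr^{(1-D)/2}\delta/A\le Cr^{2\beta+2},\qquad|\bar s^{(m)}|\le CM/A\le Cr^{1-m}.$$

Since $|\Psi\circ z|\le Cr$, we get $\|\bar s\|_{L^2(\mathcal J)}\le Cr^{3/2}$. Then (4) gives $|\bar s^{(l)}|\le Cr^{1-l}$ for $0\le l\le m$. The function $\bar f=f^*(x^0)+\Psi^{-1}\circ\bar s$ therefore satisfies

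$$\|f^*-\bar f\|_{L^2(\mathcal J)}\le Cr^{2\beta+2},\qquad|\bar f^{(l)}|\le Cr^{-l},\quad0\le l\le m.\tag{8}$$

*Step 4: contradiction.* Write $\chi$ as a sum of $O(1/r)$ smooth functions $\chi_j$, each supported in an interval $\mathcal J$ as above and satisfying $|\chi_j^{(l)}|\le Cr^{-l}$. Plancherel's theorem gives $\|u\|_{>L}\le C\|u\|_2$ and $\|u\|_{>L}\le CL^{-m}\|u^{(m)}\|_2$. Take $L=r^{-2}$. By (8),

$$\|\chi_jf_\ell^*\|_{>L}\le C(r^{2\beta+2}+r^m).$$

Lemma 2(i) gives $\|\chi b_\ell\|_{>L}\le CL^{-m}$. Summing over $j$ yields $\|\chi f_\ell\|_{>L}\le Cr^{2\beta+1}$ for $\ell=1,2$. Assumption 6 requires the sum of these two terms to be at least $c_0r^{2\beta}$. This is impossible for small $r$, which proves (5).

*Step 5: the control function.* Since $g(0)=0$, we have $\|g_\ell\|_{C^1}\le CA$, and hence $\|s\|_{L^2(\mathcal V)}\le\delta+CA$. The set $\mathcal V$ is a bi-Lipschitz image of a cube. Every point within $r$ of $\mathcal V$ is therefore within $Cr$ of a ball of radius $cr$ contained in $\mathcal V$. At such points, (4) gives

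$$|s|+|\nabla s|\le Cr^{-1-D/2}(\delta+A)+CMr^{m-1}.$$

Inserting (5) completes the proof. □

## B Proof of Main Theorems

### B.1 Proof of Theorem 1

Let $g$ be equivalent to $f$, and put $e=f-g$. Define $\mathbb U_0=\mathbb U_0'=\mathbb Y_0$ and, for $t\ge1$,

$$\mathbb U_t=\mathbb Y_t-\mathbb F_f(\mathbb Y_{t-1}),\qquad\mathbb U_t'=\mathbb Y_t-\mathbb F_g(\mathbb Y_{t-1})=\mathbb U_t+\mathbb F_e(\mathbb Y_{t-1}).$$

Each of $\mathbb U$ and $\mathbb U'$ is distributed as a latent array plus independent i.i.d. Gaussian noise. Hence $(Y_{k0},R)$ satisfies the bound in Lemma 1 whenever $R$ is a function of the coordinates of $\mathbb U$ other than $U_{k0}$. The same holds for $\mathbb U'$.

*Necessity.* For any $i,k$, we have $U_{i1}'=R+(w_{ik}e_1+\mathbf 1_{i=k}e_2)(Y_{k0})$ with $R$ of this type. Lemma 1 shows that $w_{ik}e_1+\mathbf 1_{i=k}e_2$ is affine. Taking $i=k$, and then a linked pair, gives $e_\ell(y)=\delta_\ell y$.

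Put $\mathsf D=\delta_1W+\delta_2I_N$. If $T\ge2$, then $\mathbb U_2'=\mathbb U_2+\mathsf D\mathbb U_1+\mathsf D\mathbb F_f(\mathbb Y_0)$. Moreover, $(\mathsf D\mathbb F_f(y))_i=\sum_kG_{ik}(y_k)$, where

$$G(y)=\delta_1f_1(y)W^2+\{\delta_2f_1(y)+\delta_1f_2(y)\}W+\delta_2f_2(y)I_N.\tag{9}$$

Lemma 1 applied to $U_{i2}'$ shows that every $G_{ik}$ is affine. Since $G(0)=0$, the map $\mathsf D\mathbb F_f$ is linear.

*Sufficiency.* If $T=1$, then $\mathbb U'=\mathsf A\mathbb U$ for a unit lower triangular matrix $\mathsf A$. The same is true for $T\ge2$ when $\mathsf D\mathbb F_f$ is linear. Indeed, evaluation at the unit vectors gives $\mathsf D\mathbb F_f(y)=\mathsf D\mathsf By$ with $\mathsf B=f_1(1)W+f_2(1)I_N$, and $\mathsf B$ commutes with $\mathsf D$. Thus $\mathsf D\mathbb Y_t=\mathsf B\mathsf D\mathbb Y_{t-1}+\mathsf D\mathbb U_t$ is linear in $\mathbb U_0,\dots,\mathbb U_t$.

Now $\mathsf A\mathcal E$ is a nondegenerate Gaussian vector. In law, it is the sum of i.i.d. Gaussian errors with variance $\sigma^2\lambda_{\min}(\mathsf A\mathsf A^\top)$ and an independent Gaussian vector. Adding the latter to $\mathsf A\alpha$ gives the required latent array. This proves (i) and (ii).

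For (iii), linear independence makes the three scalar coefficients in (9) linear in $y$. If $(\delta_1,\delta_2)\ne0$, this forces both $f_1$ and $f_2$ to be linear. Conversely, if both are linear, every $(\delta_1,\delta_2)$ satisfies the condition in (ii). □

### B.2 Proof of Theorem 2

Choose $\nu>0$ with $2\Gamma\nu\le\eta$ and $\nu<\min(\tau\mu,1/2-\tau)$. Put $r=n^{-\nu}$ and $M=2\log N$, and take $m\ge\Gamma+2/\nu$. Then $M^2r^{m-\Gamma}=o(1/n)$. By Lemma 2, $\|\Delta\|_{L^2(I)}^2=o_p(n^{-1/2})$, and with probability tending to one $|F_\Delta|\le r$ on $I^{S_0}$. We work on this event and condition on the first subsample. All integrals under $P$ and $P_n$ are restricted to $\mathcal D$. The norm $\|\cdot\|$ is that of $L^2(P)$, which is equivalent to that of $L^2(\mathcal D)$.

*Step 1: the basic inequality.* Define

$$b^0=b-b(0),\qquad s^0(x,v)=\Lambda(x,v+F_b(x))-b_1(0)-b_2(0).$$

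Multiply $s^0$ by a fixed cutoff that equals one on the 1-neighborhood of $\mathcal V$. By Lemma 2(i), $(s^0,b^0)$ is admissible in (2) for large $N$. With $V^*=Y-F_{f^*}(X)$, its residual is

$$e^0=\{U-\Lambda(X,V)\}+\mathcal R+O(|F_\Delta(X)|^2),\tag{10}$$

$$\mathcal R=\nabla_vs^0(X,V^*)^\top F_\Delta(X)-H_\Delta(Y).$$

Let $s=\widehat s-s^0$ and $g=\widehat b-b^0$, and put $u(x,y)=s(x,y-F_{\widetilde f}(x))-H_g(y)$. The residual at the estimate is $e^0-u$, so

$$P_nu^2\le2P_ne^0u+1/n.\tag{11}$$

Define $u^*$ and $\varrho$ from $(s,g)$ as in Lemma 3. On $\mathcal D$,

$$|u|+\|u^*\|_{\rm Lip}\le C\varrho,\qquad|u-u^*|\le C\varrho|F_\Delta|.$$

Since $r^{-\Gamma}\|\Delta\|_{L^2(I)}=o_p(1)$, Lemma 3 yields, with probability tending to one,

$$\varrho\le Cr^{-\Gamma}\|u\|+C/n.\tag{12}$$

*Step 2: sampling error.* Let $\mathcal U$ be a fixed linear space of functions of $(X,Y)$, and let $P[e^2\mid X,Y]\le C$. Expanding in an orthonormal basis and taking second moments gives

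$$\sup_{\bar u\in\mathcal U}|(P_n-P)e\bar u|/\|\bar u\|=O_p\big(\sqrt{\dim\mathcal U/n}\big).\tag{13}$$

By Jackson's theorem, on fixed cubes $s$ and $g$ are uniformly within $CMr^m$ of polynomials of degree at most $\lceil1/r\rceil$. Hence $u=\bar u+O(Mr^m)$, where $\bar u$ lies in a space $\mathcal U$ of dimension $O(r^{-D})$ that depends only on $\widetilde f$.

Apply (13) with $e=e^0$. Apply it again with $e=1$ to the span of products of two elements of $\mathcal U$, using $\|\bar u^2\|\le CM\|\bar u\|$. Since $Mr^{-D}\le r^{-\Gamma}$ for large $N$, (11) becomes

$$\|u\|^2\le2|Pe^0u|+O_p(r^{-\Gamma}n^{-1/2})\|u\|+O_p(1/n).\tag{14}$$

*Step 3: the effect of the first step.* The first term in (10) is $P$-orthogonal to every function of $(X,Y)$. The last term in (10), and the replacement of $u$ by $u^*$, contribute at most $C\varrho\|\Delta\|^2_{L^2(I)}$ to $Pe^0u$.

It remains to bound $P\mathcal Ru^*$. The function $\mathcal R$ is a finite sum of terms, each the product of a Lipschitz function and some $\Delta_\ell$ evaluated at one coordinate. The density of $(X,Y)$ is Lipschitz. Integrating out the other coordinates turns each term of $P\mathcal Ru^*$ into $\int_I\psi\Delta_\ell$ with $\|\psi\|_{\rm Lip}\le C\varrho$. Lemma 2(iii) now gives $|Pe^0u|=O_p(n^{-1/2})\varrho$.

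Combining this with (12) and (14), we obtain $\|u\|=O_p(r^{-\Gamma}n^{-1/2})$. Then (12) gives $\varrho=O_p(n^{-1/2+\eta})$. Since $\widehat f_\ell-f_\ell=\Delta_\ell-\Delta_\ell(0)-g_\ell$,

$$\sup_I\big|\widehat f_\ell-f_\ell-\{\Delta_\ell-\Delta_\ell(0)\}\big|=O_p(n^{-1/2+\eta})=o_p((nh)^{-1/2}).\tag{15}$$

Parts (i) and (ii) follow from (15) and Lemma 2.

*Step 4: normality.* Drop $\ell$. For $x\in\{0,y\}$,

$$\widehat p(x)\Delta(x)=\frac1n\sum_{q\le n}K_h(x-\xi_q)\{\upsilon_q-f^*(x)\}.$$

The mean is $O(h^\mu)=o((nh)^{-1/2})$. The squared means of the summands average to $O(1)$. The variance is therefore $(nh)^{-1}\{\|K\|_2^2\,\omega(x)+o(1)\}$, where

$$\omega(x)=\frac1n\sum_{q\le n}\phi(x-\mathbb E\xi_q)\,\mathbb E\{R_q-b(x)\}^2.$$

This quantity is bounded above. It is also bounded below, since $R_q$ contains an independent error. The kernels at $0$ and $y$ eventually have disjoint supports, so the covariance of the two averages is $O(1/n)$. The fourth moments of the summands average to $O(h^{-3})$, so Lyapunov's ratio is $O((nh)^{-1})$. The two averages are thus asymptotically independent and normal.

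The same fourth-moment bound, with $\Delta(x)=o_p(1)$, gives $nh\,\widehat v^2(x)=\|K\|_2^2\,\omega(x)/p(x)^2+o_p(1)$. Part (iii) follows from (15). □

### B.3 Proof of Theorem 3

(i) Start from the pair in the statement. Choose a subinterval of $I$ that avoids 0 and $\operatorname{supp}\chi$, and place in it $J\asymp N^{1/(2\mu+1)}$ disjoint smooth bumps of height $\varepsilon J^{-\mu}$. For small $\varepsilon$, adding any subset of the bumps to $f_\ell$ keeps the pair in $\mathcal F$. The Varshamov–Gilbert lemma gives at least $2^{J/8}$ such functions, separated in $L^2(I)$ by $c\varepsilon J^{-\mu}$.

Every $Y_{it}$ has a bounded density. By Jensen's inequality, the Kullback–Leibler divergence between two of these models is

$$\frac1{2\sigma^2}\sum_{t=1}^2\mathbb E\|\mathbb F_{f-f'}(\mathbb Y_{t-1})\|^2\le CN\|f_\ell-f_\ell'\|_2^2\le C\varepsilon^2J.$$

Fano's inequality (Tsybakov, 2009, Theorem 2.5) proves the claim for small $\varepsilon$.

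(ii) Rescale so that $\sigma=1$, and write $\rho=\rho_N$. Assumption 3 gives $\|W\|^2\le d$. In the model $f_1(y)=\rho y$, let the $\alpha_{it}$ be i.i.d. $N(0,v-1)$, with $v>1$ close to one. The data are in bijection with $X_0=\mathbb Y_0$ and $X_t=\mathbb Y_t-f_2(\mathbb Y_{t-1})$, $t=1,2$, where $f_2$ acts coordinatewise. We have

$$X_1=\rho WX_0+\mathbb U_1,\qquad X_2=\rho WX_1+\rho Wf_2(X_0)+\mathbb U_2,$$

with $X_0,\mathbb U_1,\mathbb U_2$ independent $N(0,vI_N)$. Let $a^2=(v-1)/(2d)$ and $\bar f=f_2/a$. Splitting $\mathbb U_2$, we can write

$$X_2=\rho WX_1+\widetilde{\mathbb U}+aW\zeta.$$

Here $\widetilde{\mathbb U}\sim N(0,vI_N-a^2WW^\top)$ is independent of $(X_0,\mathbb U_1,\zeta)$. Given $(X_0,\mathbb U_1)$, the $\zeta_j$ are independent $N(\rho\bar f(X_{j0}),1)$.

*A confounded model.* Let $\widetilde X_j=X_{j0}+\lambda\vartheta_j$, with independent standard normal $\vartheta_j$. Take $\lambda$ so large that $\operatorname{Var}(X_{j0}\mid\widetilde X_j)\ge(v+1)/2$. Let $\varphi$ be the standard normal density. Draw the $\zeta_j^*$ independently from a density $q(\cdot\mid\widetilde X_j)\le2\varphi$, constructed below. Let $X^*$ be $(X_0,X_1,X_2)$ with $\zeta$ replaced by $\zeta^*$.

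Given $(\widetilde X,\zeta^*)$, the vector $X^*$ is Gaussian with covariance at least $\{(v+1)/2-O(\rho)\}I_{3N}\succeq I_{3N}$. Hence $X^*$ has the law of $\alpha^*+\mathcal E$ for some $\alpha^*$ independent of $\mathcal E$. This is a model with $f_1=0$. Moreover,

$$\mathbb E\|\alpha^*\|^2=\mathbb E\|X^*\|^2-3N\le CN(v-1)+o(N),$$

with $C$ independent of $v$. Both models therefore satisfy Assumption 4 when $v$ is close to one. It now suffices to choose $q$ so that

$$\sup_x\int\big|\mathbb Eq(z\mid x+\lambda\vartheta)-\varphi(z-\rho\bar f(x))\big|\,dz\le CN^{-2},\tag{16}$$

because summing (16) over the $N$ nodes bounds the total variation distance.

*Construction of $q$.* The power $\bar f^k$ has frequencies at most $Ck$, and its coefficients have absolute sum at most $C^k$. Multiply the coefficient at frequency $\omega$ by $e^{\lambda^2\omega^2/2}$. This gives a real function $g_k$ with $\mathbb Eg_k(x+\lambda\vartheta)=\bar f(x)^k$ and $|g_k|\le e^{Ck^2}$.

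Let $L=\lceil\sqrt{\log N}\rceil$ and $\theta=1/(16L)$. With the Hermite polynomials $\mathrm{He}_k$, define

$$\pi(z,\tilde x)=\sum_{k=1}^L\rho^kg_k(\tilde x)\,\mathrm{He}_k(z)/k!.$$

If $C_0$ is large, then $\rho^k|g_k|\le\theta^k$ for $k\le L$. Hence $|\pi|\le e^{\theta|z|+\theta^2/2}-1$. It follows that $|\pi|\le1/3$ for $|z|\le4L$, and that $\int_{|z|>4L}|\pi|\varphi\le CN^{-7}$. Since $\int\pi\varphi=0$, the quantity $\bar\pi(\tilde x)=\int_{|z|\le4L}\pi\varphi$ is $O(N^{-7})$. For large $N$,

$$q(z\mid\tilde x)=\varphi(z)\{1+\pi(z,\tilde x)\mathbf 1_{|z|\le4L}-\bar\pi(\tilde x)\}$$

is a density bounded by $2\varphi$, and it is within $CN^{-7}$ of $\varphi(1+\pi)$ in $L^1$.

Averaging $\varphi(1+\pi)$ over $\vartheta$ gives the terms of order at most $L$ in the expansion

$$\varphi(z-\rho\bar f(x))=\varphi(z)\sum_{k\ge0}\{\rho\bar f(x)\}^k\,\mathrm{He}_k(z)/k!.$$

The remaining terms have $L^1$ norm at most $\sum_{k>L}(C\rho)^k\le CN^{-2}$ when $C_0$ is large. This proves (16). □
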